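# A SHORT CONVERGENCE PROOF FOR A PROXIMAL ALGORITHM FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the convergence theorem of Tran Van Thang, Nguyen Minh Khoa and Phan Thi Tuyet for their Halpern-type proximal algorithm. The problem is a solvable variational inequality on a closed convex subset of $\mathbb R^n$, with a monotone $L$-Lipschitz mapping and a proper, convex, lower semicontinuous term. The step sizes lie in a compact subinterval of $(0,1/L)$, and the anchoring weights lie in $(0,1)$, tend to zero and have infinite sum. Every infinite sequence of iterates then converges to the solution nearest to the starting point. The proof consists of a one-step estimate and one compactness argument. It needs no case distinction, no preliminary bound on the iterates and no auxiliary lemma on real sequences.

**Keywords:** *Variational inequality; monotone mapping; proximal operator; Halpern iteration; projection and contraction method.*

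## 1. Introduction

Given a nonempty closed convex set $C\subset\mathbb R^n$, a mapping $f:\mathbb R^n\to\mathbb R^n$ and a convex function $g$, the mixed variational inequality asks for a point $x^*\in C$ with

$$g(x^*)\le g(x)+\langle f(x^*),x-x^*\rangle\qquad\forall x\in C. \tag{1}$$

Building on [2], Thang, Khoa and Tuyet [1] solve (1) by a proximal form of the projection and contraction step [3], [4], followed by Halpern's averaging with the starting point [5]. Their Theorem 1 states that, under the assumptions recalled in Section 3, the iterates converge to the solution nearest to that point. Their proof bounds the iterates and the length of the correction step, and then treats two cases, one by Xu's lemma [6] and the other by Maingé's lemma [7].

The shortest earlier route known to us is to combine the estimates of [1] with the argument of Khatibzadeh and Mohebbi [8, Theorem 2.3]. That argument also begins by bounding the iterates, and it replaces the two cases by a lemma of Saejung and Yotkaew [9]. The recent analysis of Halpern's iteration in $\mathbb R^n$ by Barros, Guigues, Behling and Santos uses a sequence lemma of its own [10, Lemma 3.1].

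This paper proves the full theorem of [1] without these tools. There are two simplifications.

- The coefficient of the correction step solves a least-squares problem in one variable. Comparing it with the value $1$ gives the required estimates, with no need to bound it away from zero.
- We look only at the indices where the desired recursion for the error fails. At those indices the failure itself forces boundedness and a vanishing residual. Infinitely many failures would therefore produce a solution nearer to the starting point than the nearest one.

Several ingredients are borrowed. Lemma 1(iii) is the inequality of Tseng's method [11], and its proof uses the expansion familiar from Solodov and Svaiter [12]. The use of identity (3) to compare distances from the anchor is as in [8]. Keeping the residual, divided by the anchoring weight, inside the recursion is also a known device; see for example [13], where it is combined with a two-case analysis. Our contribution is the arrangement that makes the remaining steps of the earlier proofs unnecessary.

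## 2. Preliminaries

Let $C\subset\mathbb R^n$ be closed and convex. Let $g:\mathbb R^n\to(-\infty,+\infty]$ be convex, lower semicontinuous and finite at some point of $C$. This includes the continuous functions considered in [1]. We write $S$ for the solution set of (1), and $P_S(x)$ for the point of $S$ nearest to $x$.

**Definition 1.** The mapping $f$ is *monotone* if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y$. It is *$L$-Lipschitz* if $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y$.

**Definition 2.** For $\lambda>0$ and $v\in\mathbb R^n$, the point $\operatorname{prox}_{\lambda g}(v)$ is the unique minimizer of $\lambda g(x)+\frac12\|x-v\|^2$ over $x\in C$.

The point $y=\operatorname{prox}_{\lambda g}(v)$ has $g(y)<\infty$ and satisfies the usual optimality condition

$$\lambda g(y)\le\lambda g(x)+\langle y-v,x-y\rangle\qquad\forall x\in C. \tag{2}$$

To see this, compare $y$ with $y+t(x-y)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. We also use the identity

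$$\|\alpha u+(1-\alpha)v\|^2=\alpha\|u\|^2+(1-\alpha)\|v\|^2-\alpha(1-\alpha)\|u-v\|^2. \tag{3}$$

## 3. Proximal Algorithm

The assumptions and parameters are those of [1]:

$(A_1)$ $f:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz;

$(A_2)$ $S\ne\emptyset$.

**Algorithm** ([1]). Fix $x^0\in\mathbb R^n$ and parameters with

$$\alpha_k\in(0,1),\qquad \alpha_k\to0,\qquad \sum_{k}\alpha_k=\infty,\qquad 0<a\le\lambda_k\le b<\frac1L. \tag{4}$$

For $k=0,1,\dots$ perform the following steps.

*Step 1.* Compute
$$y^k=\operatorname{prox}_{\lambda_kg}\big(x^k-\lambda_kf(x^k)\big),\qquad d^k=x^k-y^k-\lambda_k\big(f(x^k)-f(y^k)\big).$$

*Step 2.* Let $\rho_k=\langle x^k-y^k,d^k\rangle/\|d^k\|^2$, with $\rho_k=0$ if $d^k=0$, and compute
$$w^k=x^k-\rho_kd^k,\qquad x^{k+1}=\alpha_kx^0+(1-\alpha_k)w^k.$$

In terms of $d^k$, condition (2) for Step 1 reads

$$g(y^k)\le g(x)+\big\langle f(y^k)-\lambda_k^{-1}d^k,\;x-y^k\big\rangle\qquad\forall x\in C. \tag{5}$$

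The version in [1] stops if $x^k=y^k$. In that event $d^k=0$, and (5) shows that $x^k\in S$. The convergence theorem concerns infinite sequences, and the steps above make sense even when $x^k=y^k$, so we omit the stopping test. Every infinite sequence generated in [1] is thus covered.

Put $q=bL<1$.

**Lemma 1.** *Assume $(A_1)$ and (4). For every $k$ and every $z\in S$,*

(i) $\|d^k\|\le2\|x^k-y^k\|$;

(ii) $\|w^k-y^k\|\le q\|x^k-y^k\|$;

(iii) $\|w^k-z\|^2\le\|x^k-z\|^2-(1-q^2)\|x^k-y^k\|^2$.

*Proof.* Drop the index $k$ and write $e=x-y$. The Lipschitz condition gives $\|e-d\|\le q\|e\|$. This implies (i), and also $\langle e,d\rangle\ge0$, so $\rho\ge0$. Since $\rho$ minimizes $t\mapsto\|e-td\|$,

$$\|w-y\|=\|e-\rho d\|\le\|e-d\|\le q\|e\|,$$

which is (ii). Using in turn (5) at the point $z$, monotonicity and $z\in S$, we get

$$\lambda^{-1}\langle d,y-z\rangle\ \ge\ g(y)-g(z)+\langle f(y),y-z\rangle\ \ge\ g(y)-g(z)+\langle f(z),y-z\rangle\ \ge\ 0.$$

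Expanding both squares about $y$ now gives (iii):

$$\|x-z\|^2-\|w-z\|^2=\|e\|^2-\|w-y\|^2+2\rho\langle d,y-z\rangle\ge(1-q^2)\|e\|^2.\qquad\square$$

**Theorem 1** ([1, Theorem 1]). *Under $(A_1)$, $(A_2)$ and (4), the iterates $x^k$ converge to $P_S(x^0)$.*

*Proof.* The set $S$ is closed, because $f$ is continuous and $g$ is lower semicontinuous. Let $z$ be any point of $S$ nearest to $x^0$. We show that $x^k\to z$, which also proves that $z$ is unique.

Put $\delta=\|x^0-z\|$ and $s_k=\|x^k-z\|^2$. Identity (3) with $u=x^0-z$ and $v=w^k-z$, followed by Lemma 1(iii), gives

$$s_{k+1}\le(1-\alpha_k)s_k+\alpha_k(\delta^2-r_k), \tag{6}$$

where

$$r_k=(1-\alpha_k)\Big(\|w^k-x^0\|^2+\frac{1-q^2}{\alpha_k}\,\|x^k-y^k\|^2\Big).$$

Fix $\varepsilon>0$, and suppose that $r_k\le\delta^2-\varepsilon$ for infinitely many $k$. Since $\alpha_k\to0$, along these indices $w^k$ is bounded and $x^k-y^k\to0$. Along a further subsequence,

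$$w^k\to p\qquad\text{with}\qquad\|p-x^0\|^2\le\delta^2-\varepsilon.$$

On this subsequence, Lemma 1(i) and (ii) give $d^k\to0$ and $y^k\to p$, so $p\in C$. As $\lambda_k\ge a$, taking the lower limit in (5) yields $g(p)\le g(x)+\langle f(p),x-p\rangle$ for all $x\in C$. Thus $p$ is a solution strictly nearer to $x^0$ than $z$, a contradiction.

Hence there is $N$ such that $\delta^2-r_k<\varepsilon$ for all $k\ge N$. For these $k$, inequality (6) gives

$$s_{k+1}-\varepsilon\ \le\ (1-\alpha_k)(s_k-\varepsilon)\ \le\ \cdots\ \le\ (s_N-\varepsilon)\prod_{j=N}^{k}(1-\alpha_j).$$

The product tends to $0$ because $\sum_j\alpha_j=\infty$. So $\limsup_k s_k\le\varepsilon$ for every $\varepsilon>0$, and $x^k\to z$. $\square$

**Remark 1.** The simplification does not depend on finite dimension. Under the same assumptions in a real Hilbert space, the proof gives convergence in norm once we use Minty's classical description

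$$S=\{p\in C:\ g(p)\le g(x)+\langle f(x),x-p\rangle\ \ \forall x\in C\}. \tag{7}$$

Here "$\subset$" follows from monotonicity. For "$\supset$", replace $x$ by $p+t(x-p)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$.

By (7), $S$ is closed and convex, so $z$ exists. In the proof of Theorem 1, take $p$ to be a weak subsequential limit. Before passing to the limit in (5), replace $f(y^k)$ by $f(x)$, as monotonicity allows. The set $C$ is weakly closed, and $g$ and the norm are weakly lower semicontinuous. Hence again $p\in S$ and $\|p-x^0\|^2\le\delta^2-\varepsilon$, and the rest is unchanged.

## 4. Conclusions

The convergence theorem of [1] follows, under its original assumptions, from Lemma 1 and the recursion (6). Since (6) retains both the distance to the starting point and the residual, one cluster point argument suffices. The boundedness lemma, the positive lower bound for $\rho_k$, the estimates of $x^{k+1}-x^k$ and the two-case analysis are no longer needed, and Xu's lemma is replaced by a one-line product estimate.
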